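# Mean Field Control with Data Non-Convex in the Mean: a Critical Intensity of the Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mean field control problems in $\mathbb R^d$ with additive common noise. The dynamics are linear and the control cost is quadratic in the individual variables, with scalar coefficients. Li, Mou, Wu and Zhou studied the Hamilton–Jacobi equation for $d=1$ and state costs that are quadratic up to a non-convex function of the mean. We allow $C^2$ costs that depend on the whole law and have a bounded coupling between the mean and the centered law. Semiconvexity constants enter only along displacements that fix the mean. Under growth conditions, and if the common noise acts in every direction in which the mean is controlled, there is a unique classical solution whenever an explicit scalar Riccati system is solvable. In a one-dimensional model case, with terminal convexity $\lambda\ge0$ and terminal coupling $\kappa$, the condition is $\sigma_0^2>\kappa^2T/(1+\lambda T)$. This threshold is sharp if running costs with arbitrarily small time-integrated convexity and coupling constants are admitted. For non-degenerate idiosyncratic noise and large common noise, we also treat costs that are flat convex at fixed mean. In both regimes the $N$-particle values converge at rate $1/N$.

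**2020 AMS Mathematics subject classification:** 49N80, 49L12, 35R15, 65C35.

**Keywords:** Mean field control, common noise, Hamilton–Jacobi equation, $N$-particle systems, Riccati equation, propagation of chaos.

## 1 Introduction

Let $W,W^0$ be independent $d$-dimensional Brownian motions, and let a hat denote conditional expectation given $W^0$. The controlled state solves

$$dx=\{Ax+\bar A\hat x+a(\hat x)+Bu+\bar B\hat u\}\,ds+\sigma\,dW+\sigma_0\,dW^0,\qquad x(t)\sim\mu. \tag{1.1}$$

With $\mu_s$ the conditional law of $x(s)$, the cost is

$$J(t,\mu;u)=\mathbb E\Big[\int_t^T\big(R|u|^2+r(\hat u)+F(s,\mu_s)\big)ds+G(\mu_T)\Big]. \tag{1.2}$$

Here $A,B\in\mathbb R$, $R>0$, and $\bar A,\bar B,\sigma,\sigma_0$ are $d\times d$ matrices. Scalars are identified with multiples of the identity. Set $\Sigma=\sigma\sigma^\top$, $\Sigma_0=\sigma_0\sigma_0^\top$, $\beta=B^2/(2R)$ and

$$b(m)=(A+\bar A)m+a(m),\qquad h(p)=\sup_{v}\{-p\cdot(B+\bar B)v-R|v|^2-r(v)\}.$$

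Write $\bar\mu$ for the mean of $\mu$, and $\bar p=\int\partial_\mu V\,d\mu$. The Hamilton–Jacobi equation for the value function is

$$\begin{aligned}&\partial_tV+A\!\int(x-\bar\mu)\cdot\partial_\mu V\,d\mu-\frac\beta2\operatorname{Var}_\mu(\partial_\mu V)+b(\bar\mu)\cdot\bar p-h(\bar p)+F\\&\quad+\frac12\int\operatorname{tr}[(\Sigma+\Sigma_0)\partial_{x\mu}V]\,d\mu+\frac12\iint\operatorname{tr}[\Sigma_0\partial_{\mu\mu}V]\,d\mu\,d\mu=0,\qquad V(T,\cdot)=G.\end{aligned}\tag{1.3}$$

Global classical solutions of such equations are known for convex data, in the flat or the displacement sense [2, 14, 19]. A finite-dimensional common noise can replace monotonicity in linear-quadratic games [10, 13, 17]. Li, Mou, Wu and Zhou [18] brought this idea to (1.3), with $d=1$, $\sigma_0>0$ and costs of the form $Q\int x^2d\mu+q(\bar\mu)$. For such costs the mean and the centered state $x-\hat x$ solve separate control problems, and the second problem is linear-quadratic.

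Outside the linear-quadratic class one can use an infinite-dimensional noise [12]. The works closest in mechanism to ours are those of Delarue and Mou [11] and Meynard [20] on games with a major player. They obtain well-posedness under monotonicity assumptions when the volatility of the major player is large enough. They treat non-potential games, which we do not. To our knowledge, an optimal volatility threshold has not been identified in either setting.

Our aim is to solve (1.3) when the mean and the centered state interact. The common noise does not act on the centered state, and averaging over the mean destroys convexity in the centered variable. We compute how much is lost. Take $dx=u\,ds+\sigma dW+\sigma_0dW^0$ with scalar $\sigma_0>0$, control cost $|u|^2/2$, and $F=0$. Suppose that $G$ has convexity $\lambda\ge0$ at fixed mean and coupling $\kappa$, in the sense of Section 1.1. Then the effective convexity is $\lambda-\kappa^2/\sigma_0^2$, and (1.3) is well posed if

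$$\sigma_0^2>\frac{\kappa^2T}{1+\lambda T}. \tag{1.4}$$

The non-convexity in the mean can be arbitrarily strong. The costs of [18] have $\kappa=0$. Under assumptions (A1)–(A4) below, our results are as follows.

- Theorem 3.1 gives a unique classical solution in any dimension, for possibly degenerate $\sigma$ and $\sigma_0$, under a Riccati condition that generalizes (1.4).
- For invertible $\sigma$ and large common noise, the same theorem covers costs that are flat convex at fixed mean. These include $\int f(x,\bar\mu)\,d\mu$ for every $f\in C^2$ with bounded first and second derivatives.
- Theorem 3.2 shows, for $d=1$, that (1.4) is sharp once small time-dependent running costs are admitted. The case of equality is left open.

We use one hypothesis that is absent from [18], namely decay of $Da$ and $D^2a$ when the costs grow quadratically in the mean. Remark 1.1 shows that the second derivative bound stated in [18] can fail without it.

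For general non-convex data, convergence rates for the $N$-particle values are given in [1, 5, 8, 21]. They are slower than the rate $1/N$ that a smooth limit provides [15]. Theorem 4.1 gives the rate $1/N$ and propagation of chaos for our class.

Several tools are borrowed. Splitting off the mean is standard [22], and it is used with common noise in [3]. Building solutions from estimates uniform in $N$ follows [7, 14, 16, 19]. In particular, [19] studies the Riccati equation of the particle Hessian, and [7] separates its diagonal and off-diagonal parts. The averaging in Section 3.1 comes from [1]. The main new step is the lower barrier (2.9), of Bernstein type, together with the example showing that its constant is optimal.

Section 2 solves the $N$-particle problem with uniform estimates. Section 3 solves the mean field problem and proves sharpness. Section 4 treats convergence.

### 1.1 Mean field control

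Initial states are measurable with respect to an atomless $\sigma$-algebra $\mathcal F_0$ independent of $(W,W^0)$. Controls are square integrable and progressively measurable for the filtration generated by $\mathcal F_0,W,W^0$.

**Problem (MF).** Minimize (1.2) over controls and over initial states with law $\mu\in\mathcal P_2(\mathbb R^d)$.

We write $U\in\mathscr C^2$ if $U$ and its Lions derivatives $\partial_\mu U,\partial_{x\mu}U,\partial_{\mu\mu}U$ are uniformly continuous on bounded sets, jointly in all variables including time, and the last two are bounded. A *classical solution* of (1.3) is a solution in $\mathscr C^2$ with continuous $\partial_tV$.

For square integrable $(X,\xi)$ with $X\sim\mu$ and $\mathbb E\xi=0$, and an independent copy $(X',\xi')$, put

$$I_1=\mathbb E[\xi\cdot\partial_{x\mu}U(\mu,X)\xi],\qquad I_2=\mathbb E[\xi\cdot\partial_{\mu\mu}U(\mu,X,X')\xi'].$$

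We call $U$ *$\lambda$-convex at fixed mean* if always $I_1+I_2\ge\lambda\mathbb E|\xi|^2$. We call it *flat convex at fixed mean* if always $I_2\ge0$. Adding a function of $\bar\mu$ affects neither property.

**(A1)** The functions $a,r$ are $C^2$, and $a,Da,D^2a,Dr,D^2r$ are bounded. Moreover $2R+D^2r\ge\varepsilon_0>0$.

The maximizer $\rho(p)$ in the definition of $h$ is then Lipschitz, and

$$D^2h=(B+\bar B)(2R+D^2r(\rho))^{-1}(B+\bar B)^\top.$$

Also $Dh(p)-\Theta p$ is bounded, where $\Theta=(B+\bar B)(B+\bar B)^\top/(2R)$.

**(A2)** We have

$$F=F_0+\tfrac12\bar\mu\cdot Q_F\bar\mu+F_1,\qquad G=G_0+\tfrac12\bar\mu\cdot Q_G\bar\mu+G_1,$$

with symmetric matrices $Q_F,Q_G\ge0$ and $F_k,G_k\in\mathscr C^2$. The functions $F_0,G_0$ are invariant under translations of $\mu$. The functions $F_1,G_1$ are $W_2$-Lipschitz, uniformly in time. If $(Q_F,Q_G)\ne(0,0)$, then $|m|(|Da(m)|+|D^2a(m)|)$ is bounded.

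The *coupling* is measured by a number $\kappa_G\ge0$ and a continuous function $\kappa_F\ge0$ such that, for all $t,\mu$,

$$\operatorname{Var}_\mu(\partial_\mu G_1(\mu,\cdot))\le\kappa_G^2,\qquad\operatorname{Var}_\mu(\partial_\mu F_1(t,\mu,\cdot))\le\kappa_F(t)^2.$$

**(A3)** $D^2h\le\theta\Sigma_0$ for some $\theta>0$.

Such a $\theta$ exists exactly when the range of $\sigma_0$ contains that of $B+\bar B$. Large common noise corresponds to small $\theta$.

**(A4)** One of the following two conditions holds.

**(D)** There are $\lambda_G\in\mathbb R$ and a continuous function $\lambda_F$ such that $G,G_0$ are $\lambda_G$-convex and $F(t,\cdot),F_0(t,\cdot)$ are $\lambda_F(t)$-convex at fixed mean. Moreover, the following system has a solution on $[0,T]$:

$$\begin{aligned}-\dot\lambda&=2A\lambda-\beta\lambda^2+\lambda_F,&\lambda(T)&=\lambda_G,\\-\dot\kappa&=(A-\beta\lambda)\kappa+\kappa_F,&\kappa(T)&=\kappa_G,\\-\dot c&=2Ac-\beta c^2+\lambda_F-2\theta\kappa_F\kappa,\qquad&c(T)&=\lambda_G-\theta\kappa_G^2.\end{aligned}\tag{1.5}$$

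**(F)** The matrix $\sigma$ is invertible, and $F,G$ are flat convex at fixed mean. For some $\Lambda$, we have $F_0=\frac{\lambda_F}2\operatorname{Var}(\mu)$ and $G_0=\frac{\lambda_G}2\operatorname{Var}(\mu)$ with constants $\lambda_F,\lambda_G\in[0,\Lambda]$. The number $\Lambda$ also bounds $|\partial_{x\mu}F|$, $|\partial_{x\mu}G|$ and the oscillations in $x$ of $\partial_\mu F_1,\partial_\mu G_1$. Finally $\theta\le\theta_*$, where $\theta_*=\theta_*(T,d,A,\beta,\sigma,\Lambda)>0$ is fixed in the proof of Theorem 2.1.

**Remark 1.1.** For the data of [18], take $F_0,G_0$ to be nonnegative multiples of the variance and $\kappa_F=\kappa_G=0$. Then $c=\lambda$ exists globally. Thus (A1)–(A4) hold for every $T$ and every $\sigma_0>0$, apart from the decay condition on $a$.

That condition cannot simply be dropped. Let $d=1$, $A=\bar A=B=\bar B=0$, $a=\sin$, $r=F=0$ and $G=\int x^2d\mu$. The value is

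$$\operatorname{Var}(\mu)+\sigma^2(T-t)+\bar\mu^2+2\bar\mu\,\psi_1(t,\bar\mu)+\psi_2(t,\bar\mu),\qquad\psi_k=\mathbb E\Big(\int_t^T\sin\hat x\,ds\Big)^k.$$

The $\psi_k$ are smooth and periodic in $\bar\mu$, and $\psi_1$ is non-constant for $t<T$ close to $T$. Hence $\partial_{\mu\mu}V$ is unbounded. Third derivatives, which also appear in [18], need not exist for $C^2$ data, and we do not consider them.

### 1.2 $N$-particle systems

Each particle follows (1.1) with its own noise $W_i$, with $\hat x,\hat u$ replaced by empirical means. The cost $J^N$ is the average of (1.2), with the same replacement and with the empirical measure in place of $\mu_s$. Controls may use all the noises.

**Problem (LP).** Minimize $J^N$. The value is denoted by $V^N(t,x)$.

Equip $\mathbb H=(\mathbb R^d)^N$ with $\langle x,y\rangle=\frac1N\sum x_i\cdot y_i$ and the corresponding norm $\|\cdot\|$ and gradient $\nabla$. Thus $(\nabla\varphi)_i=N\partial_{x_i}\varphi$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

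Write $v\mathbf 1=(v,\dots,v)$, $\bar x=\frac1N\sum x_i$, $\Pi x=\bar x\mathbf 1$, $\Pi^\perp=I-\Pi$ and $\mathbb H_0=\Pi^\perp\mathbb H$. A function $U\in\mathscr C^2$ is viewed on $\mathbb H$ through $\mu_x=\frac1N\sum\delta_{x_i}$. Then

$$(\nabla U)_i=\partial_\mu U(\mu_x,x_i),\qquad(\nabla^2U)_{ij}=\delta_{ij}\partial_{x\mu}U(\mu_x,x_i)+\tfrac1N\partial_{\mu\mu}U(\mu_x,x_i,x_j).\tag{1.6}$$

The Hamilton–Jacobi equation of Problem (LP) is

$$\partial_tv+\mathcal Dv+H(x,\nabla v)+F=0,\qquad v(T,\cdot)=G,\tag{1.7}$$

where

$$\mathcal D=\tfrac12\sum_i\operatorname{tr}(\Sigma\,\partial_{x_ix_i})+\tfrac12\sum_{i,j}\operatorname{tr}(\Sigma_0\,\partial_{x_ix_j}),$$

$$H(x,p)=A\langle\Pi^\perp x,p\rangle-\tfrac\beta2\|\Pi^\perp p\|^2+b(\bar x)\cdot\bar p-h(\bar p).$$

The minimizing control is $\boldsymbol\alpha(p)=-\frac B{2R}\Pi^\perp p+\rho(\bar p)\mathbf 1$.

Suppose that $v\in C^{1,2}$ has bounded Hessian, equals $G$ at time $T$, and solves (1.7) up to an error bounded by $\epsilon$. Itô's formula and the uniform convexity in (A1) give

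$$J^N(t,x;\mathbf u)\ge v(t,x)-T\epsilon+c_0\,\mathbb E\int_t^T\|\mathbf u-\boldsymbol\alpha(\nabla v(s,X_s))\|^2ds,\tag{1.8}$$

with $c_0=\min(R,\varepsilon_0/2)$. The feedback $\boldsymbol\alpha(\nabla v)$ costs at most $v(t,x)+T\epsilon$.

## 2 Solving Problem (LP)

Throughout this section (A1)–(A4) hold and $N\ge3$. Until Theorem 2.2 we work with mollified data. We convolve $a,h$ with an even smooth probability kernel supported in a small ball, and $F_k,G_k$ on $\mathbb H$ with its $N$-fold product.

This preserves (A3), the symmetries, and the convexity and coupling inequalities on $\mathbb H$. The other bounds, and the uniform continuity on bounded sets, hold uniformly in the mollification. Constants $C$ do not depend on $N$, on the mollification, or on the interval of existence.

### 2.1 Stochastic Hamiltonian system

Set

$$\mathcal A=A\Pi^\perp+Db(\bar x)\Pi,\qquad\mathcal S=\beta\Pi^\perp+D^2h(\bar p)\Pi,\qquad\mathcal Q=\nabla^2F+(\bar p\cdot D^2a(\bar x))\Pi,$$

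where $d\times d$ matrices act on each component. The Hamiltonian system is

$$\begin{aligned}dX&=\nabla_pH(X,Y)\,ds+(\sigma dW_i+\sigma_0dW^0)_i,\\dY&=-(\mathcal A^\top Y+\nabla F)\,ds+d(\text{martingale}),\qquad Y_T=\nabla G(X_T).\end{aligned}\tag{2.1}$$

We use the standard small-time theory of such systems with constant diffusion ([9], [23, Chapter 8]). Suppose the coefficients are continuous in time, and that they and the terminal map have bounded derivatives of all positive orders in $(x,y)$. Then there is a unique solution on an interval whose length depends only on the Lipschitz constants, and $Y_s=p(s,X_s)$. Differentiation in the initial point shows that $p$ has bounded $x$-derivatives of all positive orders and solves the associated PDE.

For such a field, let $\mathbf P=(\partial_{x_j}p_i)_{ij}$ and

$$\mathcal L=\partial_t+\mathcal D+\sum_i(\nabla_pH(x,p))_i\cdot\partial_{x_i}.$$

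With $X$ started from $(t,x)$, we repeatedly use

$$\varphi(t,x)=\mathbb E\Big[\varphi(s,X_s)-\int_t^s\mathcal L\varphi(\tau,X_\tau)\,d\tau\Big],\tag{2.2}$$

$$-\mathcal L|\varphi|^2=-2\varphi\cdot\mathcal L\varphi-\sum_j|\partial_{x_j}\varphi\,\sigma|^2-\Big|\sum_j\partial_{x_j}\varphi\,\sigma_0\Big|^2.\tag{2.3}$$

Let $\Gamma\ge0$ be the global solution of the Riccati equation

$$-\dot\Gamma=(A+\bar A)^\top\Gamma+\Gamma(A+\bar A)-\Gamma\Theta\Gamma+Q_F,\qquad\Gamma(T)=Q_G.$$

**Lemma 2.1.** *System (2.1) has a smooth decoupling field $p$ on a maximal interval ending at $T$. This interval is $[0,T]$ if $\mathbf P$ is bounded on it. The function $\pi=\bar p-\Gamma\bar x$ satisfies $|\pi|+|\mathcal L\pi|\le C$. Moreover $p=\nabla v$ for a permutation invariant solution $v$ of (1.7), and*

$$-\mathcal Lp=\mathcal A^\top p+\nabla F,\qquad-\mathcal L\mathbf P=\mathcal A^\top\mathbf P+\mathbf P\mathcal A-\mathbf P\mathcal S\mathbf P+\mathcal Q,\qquad\|\mathcal Q\|\le C.\tag{2.4}$$

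**Proof.** The only non-Lipschitz term in (2.1) is $Da(\bar x)^\top\bar p$. Replace it by $Da(\bar x)^\top(\Gamma\bar x+\chi(\pi))$, where $\chi$ is smooth, compactly supported, and satisfies $|\chi(z)|\le|z|$. By (A2), the small-time theory now applies and can be iterated while $\mathbf P$ stays bounded.

Translation invariance gives $\Pi\nabla F_0=\Pi\nabla G_0=0$. Using the equation for $\Gamma$ and the boundedness of $Dh(p)-\Theta p$, we find

$$-\mathcal L\pi=((A+\bar A)^\top-\Gamma\Theta)\pi+Da^\top\chi(\pi)+O(1),\qquad\pi(T,\cdot)=O(1).$$

By (2.2) and Gronwall's lemma, $|\pi|\le C$ independently of $\chi$. Choose $\chi$ to be the identity on a larger ball. The truncation is then inactive.

Differentiation gives (2.4), and $\bar p\cdot D^2a$ is bounded by (A2). The difference $\mathbf P-\mathbf P^\top$ solves a homogeneous linear equation with zero terminal value, so it vanishes. Hence $p=\nabla v$. The first equation in (2.4) is the gradient of (1.7), and adding a function of time to $v$ gives (1.7). Permutation invariance follows from uniqueness. $\square$

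**Lemma 2.2.** *Let $S$ be a bounded $C^{1,2}$ field of symmetric operators on a fixed Euclidean space, defined on $[t_0,T]\times\mathbb H$ within the interval of existence, with $S(T,\cdot)\ge0$. Suppose that, for some $C'$, every unit eigenvector $\xi$ with eigenvalue $\nu<0$ satisfies $-\langle(\mathcal LS)\xi,\xi\rangle\ge C'\nu$. Then $S\ge0$.*

**Proof.** The drift has linear growth. So $w=e^{k(T-t)}(1+\|x\|^2)$ satisfies $-\mathcal Lw>C'w$ for large $k$. If $S+\epsilon w$ is not everywhere positive definite, it has a unit null vector $\xi$ at some point $(t,x)$ with $t<T$ maximal. At this point $-\mathcal L\langle(S+\epsilon w)\xi,\xi\rangle\le0$. The hypothesis with $\nu=-\epsilon w$ makes the same quantity positive, a contradiction. Let $\epsilon\to0$. $\square$

Since $\mathcal S\ge0$, Lemma 2.2 applies to $ke^{k(T-t)}-\mathbf P$ for large $k$. Therefore

$$\mathbf P\le C.\tag{2.5}$$

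In the decomposition $\mathbb H=\mathbb R^d\mathbf 1\oplus\mathbb H_0$, write

$$\mathbf P=\begin{pmatrix}M&K\\K^*&P\end{pmatrix},\qquad\mathcal E=\operatorname{tr}(K^*\Sigma_0K).$$

By (2.4) and (A3),

$$-\mathcal LP=2AP-\beta P^2-K^*D^2h\,K+\Pi^\perp\nabla^2F\,\Pi^\perp,\qquad0\le K^*D^2h\,K\le\theta\mathcal E.\tag{2.6}$$

The term $K^*D^2h\,K$ is the loss of convexity caused by the mean. The next lemma identifies $\mathcal E$ as part of the quadratic variation of a bounded process.

Let $p^0,P^0$ be the decoupling field and its derivative for the data $b=0$, $h=0$, $F_0$, $G_0$. By uniqueness, $p^0$ is invariant under $x\mapsto x+z\mathbf 1$. It takes values in $\mathbb H_0$ by (2.2). The derivative $P^0$ solves (2.6) with its own generator, with $K=0$, and with $F_0$ in place of $F$. Lemma 2.2 gives $\lambda(t)\le P^0\le C$ on $\mathbb H_0$, so $p^0$ exists on $[0,T]$.

In case (F), we define $\lambda,\kappa$ by the first two equations of (1.5) with $\kappa_F=\kappa_G=\Lambda$. Then $p^0=\lambda(t)\Pi^\perp x$.

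**Lemma 2.3.** *The field $e=\Pi^\perp p-p^0$ satisfies*

$$\|e\|\le\kappa(t),\qquad-\mathcal L\|e\|^2\le2(A-\beta\lambda)\|e\|^2+2\kappa_F\kappa-\mathcal E.\tag{2.7}$$

**Proof.** The drifts associated with $p$ and $p^0$ differ by $-\beta e$ plus a vector in $\mathbb R^d\mathbf 1$, which $P^0$ annihilates. Subtracting the two equations gives

$$-\mathcal Le=(A-\beta P^0)e+\Pi^\perp\nabla F_1,\qquad e(T,\cdot)=\Pi^\perp\nabla G_1.\tag{2.8}$$

Along $X$, the fundamental matrix of $A-\beta P^0$ on $\mathbb H_0$ has norm at most $\exp\int_t^s(A-\beta\lambda)$. Also $\|\Pi^\perp\nabla F_1\|\le\kappa_F$ and $\|\Pi^\perp\nabla G_1\|\le\kappa_G$. Variation of constants gives $\|e\|\le\kappa$.

The derivative of $e$ in the direction $z\mathbf 1$ is $K^*z$. So the last term of (2.3), computed in the norm of $\mathbb H$, equals $\mathcal E$. This gives the second inequality. $\square$

**Theorem 2.1.** *Assume that (A1)–(A4) hold. There is $N_0$ such that, for $N\ge N_0$, the field $p$ exists on $[0,T]$ and $\|\mathbf P\|\le C$. In case (D) one can take $N_0=3$, and*

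$$P\ge c(t)+\theta\|e\|^2.\tag{2.9}$$

**Proof.** We work on compact subintervals of the interval of existence.

*Step 1: lower bound on $P$ in case (D).* The function $\zeta=\lambda-c-\theta\kappa^2$ vanishes at $T$ and solves

$$-\dot\zeta=2(A-\beta\lambda)\zeta+\beta(\lambda-c)^2.$$

Thus $\zeta\ge0$, and so

$$\theta\|e\|^2\le\lambda-c.\tag{2.10}$$

Let $\psi=c+\theta\|e\|^2$ and $S=P-\psi$ on $\mathbb H_0$. Then $S(T,\cdot)\ge0$. Suppose that $S\xi=\nu\xi$ with $\|\xi\|=1$. By (2.6) and (2.7),

$$\begin{aligned}-\langle(\mathcal LS)\xi,\xi\rangle&\ge2A(\psi+\nu)-\beta(\psi+\nu)^2-\theta\mathcal E+\lambda_F\\&\qquad+\dot c-2\theta(A-\beta\lambda)\|e\|^2-2\theta\kappa_F\kappa+\theta\mathcal E\\&=\nu(2A-2\beta\psi-\beta\nu)+\beta\theta\|e\|^2\big(2(\lambda-c)-\theta\|e\|^2\big).\end{aligned}$$

The last term is nonnegative by (2.10). Since $S$ is bounded on the subinterval, Lemma 2.2 gives (2.9).

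*Step 2: lower bound on $P$ in case (F).* Assume $\theta\le1$. Constants $C_*$ depend only on $T,d,A,\beta,\sigma,\Lambda$. Equation (2.8) now holds component by component, with coefficient $A-\beta\lambda$. Hence $|e_i|+|\mathcal Le_i|\le C_*$.

Extend $P$ by zero on $\mathbb R^d\mathbf 1$. Then $P=(\partial_{x_j}e_i)_{ij}\Pi^\perp+\lambda\Pi^\perp$. Apply (2.2) and (2.3) to $|e_i|^2$, use the invertibility of $\sigma$, and integrate (2.7). This gives

$$\mathbb E\int_t^T\Big(\sum_j|P_{ij}|^2+\mathcal E\Big)ds\le C_*.$$

By (1.6), the $i$-th diagonal block of $\Pi^\perp\nabla^2F\,\Pi^\perp$ is the mollified $\partial_{x\mu}F(\mu_x,x_i)$, up to an error $C/N$. The same holds for $G$. Integrating the diagonal blocks of (2.6) therefore gives $|P_{ii}|\le C_*$ for large $N$.

Let $\Delta=\operatorname{diag}(P_{ii})$. We have $(P^2)_{ii}\ge P_{ii}^2$ and $(K^*D^2h\,K)_{ii}\ge0$. Flat convexity at fixed mean then gives, for unit $\xi\in\mathbb H_0$,

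$$-\langle\mathcal L(P-\Delta)\xi,\xi\rangle\ge2A\langle(P-\Delta)\xi,\xi\rangle-\beta\|P\xi\|^2+\beta\|\Delta\xi\|^2-\theta\mathcal E-C/N.$$

It also gives $\langle(P-\Delta)\xi,\xi\rangle\ge-C/N$ at time $T$.

Put $\gamma=e^{-kt}$ and $S=\Pi^\perp(P-\Delta)\Pi^\perp+\gamma-\theta\|e\|^2$ on $\mathbb H_0$. Suppose that $S\xi=\nu\xi$ with $\nu<0$ and $\|\xi\|=1$. Then $P\xi=\omega\xi+\Pi^\perp\Delta\xi$, where $\omega=\nu-\gamma+\theta\|e\|^2$. Consequently $\|P\xi\|^2\le\omega^2+C_*|\omega|+\|\Delta\xi\|^2$. With (2.7), we obtain

$$-\langle(\mathcal LS)\xi,\xi\rangle\ge k\gamma-C_*|\omega|-\beta\omega^2-C_*\theta-C/N.$$

Fix $C_*\ge1$ so that it also bounds $\|e\|^2$. Take $k=C_*+\beta+1$ and $\theta_*=e^{-kT}/(2C_*)$, and take $N$ so large that $C/N\le e^{-kT}/2$. For $\theta\le\theta_*$ we have $S(T,\cdot)\ge0$ and $|\omega|\le|\nu|+\gamma$. Since $\gamma\le1$, the right side above is at least $-|\nu|(C_*+2\beta+\beta|\nu|)$. Lemma 2.2 gives $S\ge0$, hence $P\ge-C$.

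*Step 3: the blocks $M$ and $K$.* Choose $C_1$ with $\mathbf P\le C_1$ and $P\ge-C_1$. Set $n=\operatorname{tr}(C_1-M)\ge0$. Since $C_1-\mathbf P\ge0$, the Cauchy–Schwarz inequality gives $\|K\|^2\le2C_1n$. By (2.4),

$$-\mathcal LM=Db^\top M+M\,Db-M\,D^2h\,M-\beta KK^*+O(1).$$

Thus (A3) gives $-\mathcal Ln\le C(1+n)+\theta|M\sigma_0|^2$. On the other hand, Lemma 2.1 and (2.3) give

$$-\mathcal L|\pi|^2\le C-|(M-\Gamma)\sigma_0|^2\le C-\tfrac12|M\sigma_0|^2.$$

So $-\mathcal L(n+2\theta|\pi|^2)\le C(1+n)$. By (2.2) and Gronwall's lemma, $n\le C$. All blocks of $\mathbf P$ are now bounded, and Lemma 2.1 gives existence on $[0,T]$. $\square$

### 2.2 Hamilton–Jacobi equation

Put

$$\omega_{ij}=\delta_{ij}+\tfrac1N,\qquad m_i(x)=1+|x_i|+\|x\|,\qquad d_i(x,x')=|x_i-x_i'|+\|x-x'\|.$$

**Theorem 2.2.** *Assume that (A1)–(A4) hold and $N\ge N_0$. For the original data, $V^N$ is the unique $C^{1,2}$ solution of (1.7) with bounded Hessian. With $p=\nabla V^N$ and $\mathbf P=\nabla^2V^N$,*

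$$\begin{gathered}|V^N|+|\partial_tV^N|\le C(1+\|x\|^2),\qquad|p_i|\le Cm_i,\qquad|\mathbf P_{ij}|\le C\omega_{ij},\\|p_i(t,x)-p_i(s,x)|\le Cm_i(x)|t-s|^{1/2}.\end{gathered}\tag{2.11}$$

*For every $\epsilon>0$ there is $C_\epsilon$, independent of $N$, such that*

$$|\mathbf P_{ij}(t,x)-\mathbf P_{ij}(s,x')|\le\omega_{ij}\sum_{k\in\{i,j\}}\Big[(\epsilon+C_\epsilon|t-s|^{1/2})\,m_k(x)+C_\epsilon d_k(x,x')\Big].\tag{2.12}$$

**Proof.** We first prove the estimates for the mollified data.

*Step 1: size of the blocks.* Write $\mathbf P=\Delta+Z$, where $\Delta$ is now the block diagonal part of $\mathbf P$. Both terms have bounded operator norm. All blocks of $\mathcal A-A$ and $\mathcal S-\beta$ are $O(1/N)$, as are the off-diagonal blocks of $\mathcal Q$ and $\mathbf P(T,\cdot)$. Hence, for $i\ne j$,

$$-\mathcal LZ_{ij}=(\mathcal A^\top Z+Z\mathcal A-Z\mathcal SZ-\Delta\mathcal SZ-Z\mathcal S\Delta)_{ij}+O(1/N).\tag{2.13}$$

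For block matrices set $|E|_2=\max_j(\sum_i|E_{ij}|^2)^{1/2}$ and $|E|_\infty=\max_{i,j}|E_{ij}|$. Then

$$|E'E|_2\le\|E'\|\,|E|_2,\qquad|E^\top E'|_\infty\le|E|_2|E'|_2.$$

Multiplication by $\Delta$ on either side is bounded in both norms. Also $|\mathcal A-A|_2+|\mathcal S-\beta|_2\le CN^{-1/2}$. So (2.13) yields

$$|\mathcal LZ|_2\le C|Z|_2+CN^{-1/2},\qquad|\mathcal LZ|_\infty\le C\big(|Z|_\infty+|Z|_2^2+N^{-1}\big).$$

By (2.2) and Gronwall's lemma, the first inequality gives $|Z|_2\le CN^{-1/2}$. The second then gives $|Z|_\infty\le C/N$.

By symmetry $p_i(t,0)=\pi(t,0)$, so $|p_i|\le Cm_i$. The bounds on $v$ and $\partial_tv$ follow from (1.7).

The $i$-th component of the drift of $X$ is bounded by $Cm_i$ and is Lipschitz for $d_i$. For solutions $X,X'$ started at time $t$ from $x,x'$ with the same noises, it follows that

$$\mathbb E\,m_i(X_s)\le Cm_i(x),\quad d_i(X_s,X_s')\le Cd_i(x,x'),\quad\mathbb E\,d_i(x,X_s)\le Cm_i(x)(s-t)^{1/2}.\tag{2.14}$$

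Since $|\mathcal Lp_i|\le Cm_i$, formula (2.2) gives the time estimate in (2.11).

*Step 2: continuity.* A bounded function $f$ that is uniformly continuous on bounded sets satisfies

$$|f(z)-f(z')|\le\epsilon(1+\operatorname{dist}(z,z_0))+C_\epsilon\operatorname{dist}(z,z')$$

for a fixed base point $z_0$. Put $w_i=\epsilon m_i(x)+C_\epsilon d_i(x,x')$ with $C_\epsilon$ large. Since $\bar p$ is Lipschitz in $x$, each of the fields $E=\mathcal A,\mathcal S,\mathcal Q,\nabla^2G$ satisfies

$$|E_{ij}|\le C\omega_{ij},\qquad|E_{ij}(t,x)-E_{ij}(t,x')|\le C\omega_{ij}(w_i+w_j).$$

Define the finite quantity

$$\phi(t)=\sup_{i,j,x,x'}\frac{|\mathbf P_{ij}(t,x)-\mathbf P_{ij}(t,x')|}{\omega_{ij}(w_i+w_j)}.$$

We have $\frac1N\sum_kw_k\le2w_i$, and hence

$$\sum_k\omega_{ik}\omega_{kj}(w_i+w_k+w_j)\le C\omega_{ij}(w_i+w_j).$$

By (2.4), the increment of $\mathcal L\mathbf P_{ij}$ between $x$ and $x'$ is therefore at most $C(1+\phi(t))\omega_{ij}(w_i+w_j)$. Now (2.2) and (2.14) give $\phi(t)\le C+C\int_t^T\phi$, with $C$ independent of $\epsilon$. After renaming $\epsilon$, this is (2.12) for $s=t$.

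For $s>t$, use $\mathbf P_{ij}(t,x)=\mathbb E\,\mathbf P_{ij}(s,X_s)+O(\omega_{ij}(s-t))$ and (2.14).

*Step 3: removing the mollification.* For fixed $N$, the Arzelà–Ascoli theorem gives locally uniform convergence of $v,\nabla v,\nabla^2v$ along a subsequence. By (1.7), $\partial_tv$ converges too. The limit solves (1.7) and satisfies the estimates. Finally, (1.8) with zero error identifies any $C^{1,2}$ solution with bounded Hessian with $V^N$. $\square$

## 3 Solving Problem (MF)

### 3.1 Hamilton–Jacobi equation

**Theorem 3.1.** *Assume that (A1)–(A4) hold. Then (1.3) has a unique classical solution $V$, and $V$ is the value of Problem (MF). For each initial state the optimal control is unique. It is given by the Lipschitz feedback*

$$\alpha(t,\mu,x)=-\frac B{2R}\big(\partial_\mu V(t,\mu,x)-\bar p\big)+\rho(\bar p),\qquad\bar p=\int\partial_\mu V(t,\mu,\cdot)\,d\mu.$$

**Proof.** *Existence.* Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ have law $\mu^{\otimes N}$, and put $U^N(t,\mu)=\mathbb EV^N(t,\boldsymbol\xi)$. By symmetry,

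$$\begin{aligned}\partial_\mu U^N(t,\mu,y)&=\mathbb E\,p_1(t,y,\xi_2,\dots,\xi_N),\\\partial_{x\mu}U^N(t,\mu,y)&=\mathbb E\,\mathbf P_{11}(t,y,\xi_2,\dots,\xi_N),\\\partial_{\mu\mu}U^N(t,\mu,y,z)&=(N-1)\,\mathbb E\,\mathbf P_{12}(t,y,z,\xi_3,\dots,\xi_N).\end{aligned}\tag{3.1}$$

Apply (2.11) and (2.12) to independent copies of an optimal coupling of two measures. This shows that $U^N$ and the functions in (3.1) are uniformly bounded and uniformly equicontinuous on bounded sets. The second derivatives are globally bounded.

By separability, all four functions converge pointwise along a subsequence. The fundamental theorem of calculus along segments in $L^2$ and in $\mathbb R^d$ passes to the limit by dominated convergence. So the limit $V$ of $U^N$ belongs to $\mathscr C^2$, and its derivatives are the limits of (3.1).

We now average (1.7) against $\mu^{\otimes N}$. By (3.1), $\mathbb E\,\mathcal DV^N$ equals the two second order terms of (1.3), evaluated at $U^N$. Each $p_i$ is $C/N$-Lipschitz in $x_j$ for $j\ne i$. The Efron–Stein inequality, applied conditionally on $\xi_i$, gives

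$$\mathbb E|p_i(t,\boldsymbol\xi)-\partial_\mu U^N(t,\mu,\xi_i)|^2\le C\operatorname{Var}(\mu)/N.$$

Also $\partial_\mu U^N(t,\mu,\cdot)\to\partial_\mu V(t,\mu,\cdot)$ in $L^2(\mu)$, and

$$|H(x,p)-H(x,p')|\le C(1+\|x\|+\|p\|+\|p'\|)\|p-p'\|.$$

By the law of large numbers, $\mathbb EH(\boldsymbol\xi,p)$ converges to the first order terms of (1.3). Likewise $\mathbb EF(t,\mu_{\boldsymbol\xi})\to F(t,\mu)$ and $\mathbb EG(\mu_{\boldsymbol\xi})\to G(\mu)$. Thus $V$ solves (1.3) in time-integrated form. The integrand is continuous, so $V$ is a classical solution.

*Uniqueness.* Let $V$ be any classical solution. We use Itô's formula for conditional laws [4, Vol. II, Section 4.3]. It says that $V(s,\mu_s)$ is a martingale plus a drift. The drift is the sum of $\partial_tV$, the two second order terms of (1.3), and the conditional expectation of $\partial_\mu V$ against the drift in (1.1). Minimizing separately in $u-\hat u$ and $\hat u$, we get

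$$J(t,\mu;u)\ge V(t,\mu)+c_0\,\mathbb E\int_t^T|u(s)-\alpha(s,\mu_s,x(s))|^2ds,\tag{3.2}$$

with equality for the feedback $\alpha$. This feedback is Lipschitz in $(x,\mu)$, so its closed-loop equation has a unique strong solution. Hence $V$ is the value function and the optimal control is unique. This part of the proof does not use (A4). $\square$

The *model case* is $A=\bar A=\bar B=0$, $a=r=0$, $B=1$, $R=\frac12$, with scalar $\sigma_0>0$. There $\beta=1$, $h(p)=|p|^2/2$ and $\theta=\sigma_0^{-2}$. If $\lambda_F=\kappa_F=0$, then

$$c(t)=\frac{c(T)}{1+c(T)(T-t)},\qquad c(T)=\lambda_G-\frac{\kappa_G^2}{\sigma_0^2}.$$

So for $\lambda_G=\lambda\ge0$ and $\kappa_G=\kappa$, system (1.5) is solvable exactly when (1.4) holds.

**Example 3.1.** In the model case, let $f,g$ be $C^2$ with bounded first and second derivatives, let $\lambda\ge0$, and put

$$F(\mu)=\int f(x,\bar\mu)\,d\mu,\qquad G(\mu)=\int\Big(\frac\lambda2|x|^2+g(x,\bar\mu)\Big)d\mu.$$

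(a) Suppose that $f$ does not depend on $x$, that $g$ is convex in $x$, and that $|D_xg|\le\kappa$. Then (D) holds under (1.4), for any $\sigma$. In particular, it holds for every $T$ if $\lambda\sigma_0^2\ge\kappa^2$. One may add $\iint w(x-y)\,d\mu\,d\mu$ to $G$, for any convex $w\in C^2$ with bounded Hessian, without changing the condition.

(b) For arbitrary $f,g$, each term of $\partial_{\mu\mu}F(\mu,x,y)$ and $\partial_{\mu\mu}G(\mu,x,y)$ depends on at most one of $x,y$. Hence $I_2=0$. If $\sigma$ is invertible, then (F) holds for all large $\sigma_0$, with no convexity assumption on $f$ or $g$. We make no claim that this second threshold is optimal.

### 3.2 Sharpness of the threshold

Consider the model case with $d=1$. Fix $T>0$, $\sigma\ge0$, $\lambda\ge0$ and $\kappa>0$. Let $\mathfrak D_\epsilon$ be the set of pairs $(F,G)$ that satisfy (A2) and the convexity requirements of (D), with

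$$\lambda_G=\lambda,\qquad\kappa_G=\kappa,\qquad\int_0^T(|\lambda_F|+\kappa_F)\,dt\le\epsilon.$$

**Theorem 3.2.** *In this setting, let $\sigma_c^2=\kappa^2T/(1+\lambda T)$.*

*(i) If $\sigma_0>\sigma_c$, there is $\epsilon>0$ such that (1.3) has a unique classical solution for every $(F,G)\in\mathfrak D_\epsilon$.*

*(ii) If $0<\sigma_0<\sigma_c$, then for every $\epsilon>0$ there is $(F,G)\in\mathfrak D_\epsilon$ whose value $V(0,\cdot)$ is not differentiable. For these data (1.3) has no classical solution.*

**Proof.** Solvability of (1.5) on $[0,T]$ is stable under $L^1$-small changes of $\lambda_F,\kappa_F$. This gives (i).

For (ii), we let $G$ oscillate rapidly in the mean. Over a short time, the common noise averages $G$ into a free energy of Curie–Weiss type, which then produces a kink.

*Step 1: the terminal cost.* Choose a smooth $1$-periodic $\varsigma$ with $|\varsigma|\le1$ and $\int_0^1\varsigma=0$. Set

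$$\bar z(y)=\int_0^1e^{-\kappa\varsigma(m)y/\sigma_0^2}\,dm,\qquad\Psi=\sigma_0^2\log\bar z.$$

Then $\Psi$ is strictly convex, $\Psi'(0)=0$, $|\Psi'|\le\kappa$, and $\Psi'',\Psi'''$ are bounded. Since $\sigma_0<\sigma_c$, we can take $\int_0^1\varsigma^2$ so close to $1$ that

$$\Psi''(0)=\frac{\kappa^2}{\sigma_0^2}\int_0^1\varsigma^2>\lambda+\frac1T.\tag{3.3}$$

Fix an even $\phi_0\in C_c^\infty$ with $|\phi_0'|\le1$, $\phi_0(1)=0$ and $\phi_0'(1)=1$. We will choose $L$ large and then $\delta$ small. Put

$$\phi(x)=L\phi_0(x/L),\qquad Y(\mu)=\int\phi(x-\bar\mu)\,d\mu,\qquad\lambda'=\lambda+\kappa\|\phi''\|_\infty,$$

$$G=G_0+G_1,\qquad G_0=\tfrac{\lambda'}2\operatorname{Var}(\mu),\qquad G_1=\kappa\,\varsigma(\bar\mu/\delta)\,Y(\mu).$$

Both $G$ and $G_0$ are $\lambda$-convex at fixed mean, and $\operatorname{Var}_\mu(\partial_\mu G_1)\le\kappa^2$. Note that $\lambda'=\lambda+O(1/L)$.

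*Step 2: the running cost.* Let $\partial_m$ denote differentiation along translations of $\mu$. Equation (1.3) reads

$$\partial_tU+\tfrac{\sigma_0^2}2\partial_m^2U-\tfrac12(\partial_mU)^2+\mathcal N[U]+F=0,$$

where

$$\mathcal N[U]=\tfrac{\sigma^2}2\int\partial_{x\mu}U\,d\mu-\tfrac12\operatorname{Var}_\mu(\partial_\mu U).$$

Let $\ell(t)=\lambda'/(1+\lambda'(T-t))$ and $U^0=\frac\ell2\operatorname{Var}(\mu)+\frac{\sigma^2}2\int_t^T\ell$. Then $\partial_tU^0+\mathcal N[U^0]=0$.

Let $z(\tau,m,y)$ solve $\partial_\tau z=\frac{\sigma_0^2}2\partial_m^2z$ with initial value $e^{-\kappa\varsigma(m)y/\sigma_0^2}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,\infty)$. For $t\in[T_\delta,T]$, where $T_\delta=T-\delta$, set

$$z_\delta=\bar z(y)+\chi\Big(\frac{T-t}\delta\Big)\,(z-\bar z)\Big(\frac{T-t}{\delta^2},\frac m\delta,y\Big),\qquad\Phi=-\sigma_0^2\log z_\delta.$$

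The Cole–Hopf identity gives

$$\mathcal R:=\partial_t\Phi+\tfrac{\sigma_0^2}2\partial_m^2\Phi-\tfrac12(\partial_m\Phi)^2=\frac{\sigma_0^2\,\chi'\cdot(z-\bar z)}{\delta\,z_\delta}.$$

For bounded $y$, the function $z-\bar z$ and its $y$-derivatives decay exponentially in $\tau$. Where $\chi'\ne0$ we have $\tau\ge1/(3\delta)$. So $\Phi$, $\mathcal R$ and all their $y$-derivatives are bounded for bounded $y$, uniformly in $\delta$.

Define

$$\Xi=\mathcal N[U^0(T_\delta)-\Psi(Y)]-\mathcal N[U^0(T_\delta)],\qquad\eta(t)=(t-T_\delta)(T-t)/\delta,$$

$$U=U^0+\Phi(t,\bar\mu,Y)-\eta\,\Xi,\qquad F=-\mathcal R(t,\bar\mu,Y)+\dot\eta\,\Xi-\big(\mathcal N[U]-\mathcal N[U^0]\big).$$

The functionals $Y$ and $\Xi$ are translation invariant. Hence $U$ solves (1.3) on $[T_\delta,T]$, with $U(T,\cdot)=G$. Since $\eta(T_\delta)=0$ and $\dot\eta(T_\delta)=1$, we have $F(T_\delta,\cdot)=0$. Extend $F$ by zero to $[0,T_\delta]$, and take $F_0=0$, $F_1=F$.

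To check the bounds on $F$, consider functions $f(t,\bar\mu,Y_1,\dots,Y_n)$. Here $f$ is smooth and periodic in $\bar\mu$, and $Y_k=\int\varphi_k\,d\mu^\circ$, with $\varphi_k\in C_c^\infty$ and $\mu^\circ$ the centered law. Such functions are Lipschitz and belong to $\mathscr C^2$. Their coupling and their convexity at fixed mean are controlled by the $Y$-derivatives of $f$ alone. With $f_k=\partial_{Y_k}f$,

$$\mathcal N[U^0+f]-\mathcal N[U^0]=\sum_kf_k\int\Big(\tfrac{\sigma^2}2\varphi_k''-\ell x\varphi_k'\Big)d\mu^\circ-\tfrac12\sum_{k,l}f_kf_l\operatorname{Cov}_{\mu^\circ}(\varphi_k',\varphi_l'),$$

which is again of this form. So $U-U^0$ and $F$ are of this form on $[T_\delta,T]$. As $|\dot\eta|\le1$, their $Y$-derivatives are bounded uniformly in $\delta$.

We may therefore take a continuous $\kappa_F=-\lambda_F$ supported in $[T-2\delta,T]$ and bounded independently of $\delta$. For fixed $L$ and small $\delta$, this gives $(F,G)\in\mathfrak D_\epsilon$.

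*Step 3: reduction.* By the argument for (3.2) on $[T_\delta,T]$, the function $V(0,\cdot)$ is the value of the problem on $[0,T_\delta]$ with no running state cost and with terminal cost $U^0(T_\delta)-\Psi(Y)$. This cost is translation invariant, so $\hat u=0$ is optimal. Conditioning on $W^0$, we may restrict to centered controls that do not depend on $W^0$.

Put $w=u+\ell\,(x-\hat x)$. It ranges over all such centered controls. Set

$$\gamma(t)=e^{-\int_t^{T_\delta}\ell}\le1,\qquad\zeta_w=\int_0^{T_\delta}\gamma\,(w\,dt+\sigma\,dW),\qquad k=\int_0^{T_\delta}\gamma^2dt.$$

A direct computation gives $1/k=\ell(T_\delta)+1/T_\delta\le\lambda'+1/T_\delta$.

Let $\mu_q$ be the law of $\iota(L+q)/\gamma(0)$, where $\iota$ is a fair random sign. Completing the square and using that $\phi$ is even, we find that $V(0,\mu_q)$ is a polynomial in $q$ plus

$$\psi(q)=\inf_{\iota,w}I(q,w),$$

where

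$$I(q,w)=\tfrac12\mathbb E\int_0^{T_\delta}w^2dt-\Psi(y(q,w)),\qquad y(q,w)=\mathbb E\,\phi(L+q+\iota\zeta_w).$$

We suppress $\iota$ from the notation.

If $I(q,w)\le I(q,0)+1$, then $\frac12\|w\|_{L^2}^2\le1+\kappa\sqrt T\|w\|_{L^2}$. Thus $\|\zeta_w\|_{L^2}\le C_0$, with $C_0$ depending only on $\kappa,\sigma,T$. Let $q_0=C_0+2$. For such $w$ and $|q|\le q_0$, Taylor's formula at $L$ gives

$$|y-q-\mathbb E[\iota\zeta_w]|+|\partial_qy-1|+|\partial_q^2y|\le C/L,\tag{3.4}$$

with $C$ independent of $L$ and $\delta$. By (3.3), we can fix $L>q_0$ so that $C/L\le\frac12$ and, for all small $\delta$,

$$1/k<\Psi''(0)(1-C/L)^2.\tag{3.5}$$

*Step 4: the kink.* Suppose that $\psi$ is differentiable at every point of $[-q_0,q_0]$. Let $w_n$ be a minimizing sequence at $q$, and write $y_n=y(q,w_n)$. The functions $I(\cdot,w_n)$ lie above $\psi$ and have uniformly bounded second derivatives. Hence

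$$\psi'(q)=-\lim_n\Psi'(y_n)\,\partial_qy(q,w_n).$$

By (3.4), for large $n$ we have $y_n\ge1$ when $q=q_0$, and $y_n\le-1$ when $q=-q_0$. So $\psi'(q_0)<0<\psi'(-q_0)$. Darboux's theorem gives a point $q$ with $\psi'(q)=0$. At this point $y_n\to0$, because $\partial_qy\ge\frac12$.

The control $w_n+s\iota\gamma/k$ is centered, and it shifts $\iota\zeta_{w_n}$ by $s$. Put $j_n(s)=I(q,w_n+s\iota\gamma/k)$. The third derivatives of the $j_n$ are uniformly bounded, and

$$j_n''(0)=\frac1k-\Psi''(y_n)(\partial_qy)^2-\Psi'(y_n)\,\partial_q^2y.$$

By (3.4) and (3.5), $\limsup j_n''(0)<0$. Thus, for a fixed small $s$ and all large $n$, one of $j_n(\pm s)$ lies below $j_n(0)$ by a fixed amount. This contradicts the choice of $w_n$.

Hence $q\mapsto V(0,\mu_q)$ is not differentiable. A classical solution would equal the value by (3.2), so none exists. $\square$

## 4 Convergence

We first record a sampling estimate. Its first step is a weak error bound of the type proved in [6].

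**Lemma 4.1.** *Let $U\in\mathscr C^2$ and $\boldsymbol\xi\sim\mu^{\otimes N}$. Then*

$$\mathbb E|\partial_\mu U(\mu_{\boldsymbol\xi},\xi_1)-\partial_\mu U(\mu,\xi_1)|^2\le C(1+\operatorname{Var}(\mu))/N,$$

*where $C$ depends only on the bounds on the second derivatives of $U$.*

**Proof.** Put $E_N(\mu)=\mathbb EU(\mu_{\boldsymbol\xi})-U(\mu)$ and $\nu_s=(1-s)\mu+s\mu_{\boldsymbol\xi}$. Define $\nu_s'$ by replacing $\xi_1$ with an independent copy $\xi_1'$. With $\delta U/\delta\mu$ the linear derivative, let

$$k(\nu)=\frac{\delta U}{\delta\mu}(\nu,\xi_1)-\frac{\delta U}{\delta\mu}(\nu,\xi_1').$$

Exchanging $\xi_1$ and $\xi_1'$ gives

$$E_N(\mu)=\int_0^1\mathbb Ek(\nu_s)\,ds=\frac12\int_0^1\mathbb E[k(\nu_s)-k(\nu_s')]\,ds.$$

Since $\partial_{\mu\mu}U$ is bounded,

$$|k(\nu_s)-k(\nu_s')|\le C|\xi_1-\xi_1'|\,W_1(\nu_s,\nu_s')\le C|\xi_1-\xi_1'|^2/N.$$

So $|E_N(\mu)|\le C\operatorname{Var}(\mu)/N$ for every $\mu$.

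By (1.6) and the computation in (3.1), the lift of $E_N$ to $L^2$ has a $C$-Lipschitz gradient. Its gradient at a point is therefore at most $2\varrho^{-1}\sup|E_N|+C\varrho$, where the supremum is over the ball of radius $\varrho$ around that point. Taking $\varrho^2=(1+\operatorname{Var}(\mu))/N$ bounds it by $C\varrho$. This gradient equals

$$\mathbb E[\partial_\mu U(\mu_{\boldsymbol\xi},\xi_1)\mid\xi_1]-\partial_\mu U(\mu,\xi_1).$$

The remaining conditional variance is at most $C\operatorname{Var}(\mu)/N$, by the Efron–Stein inequality. $\square$

**Theorem 4.1.** *Assume that (A1)–(A4) hold. Then, for all $N,t,x$,*

$$|V^N(t,x)-V(t,\mu_x)|\le C/N.$$

*Let the initial states $\xi_i$ at time $0$ be independent with law $\mu\in\mathcal P_2(\mathbb R^d)$. Let $X=(x_i)$ be the trajectory of any control whose cost is within $1/N$ of the optimum in Problem (LP). Let $x_i^*$ be the optimal trajectory of Problem (MF) driven by $(\xi_i,W_i,W^0)$. Then, with $C_\mu$ independent of $N$,*

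$$\frac1N\sum_{i=1}^N\mathbb E\sup_{0\le s\le T}|x_i(s)-x_i^*(s)|^2\le\frac{C_\mu}N.$$

**Proof.** As in [15], put $v(t,x)=V(t,\mu_x)$. By (1.6), it solves (1.7) with error

$$\frac1{2N^2}\sum_i\operatorname{tr}[\Sigma\,\partial_{\mu\mu}V(t,\mu_x,x_i,x_i)]=O(1/N).$$

The first claim follows from (1.8) and the upper bound stated after it. For a control $\mathbf u$ as in the statement, (1.8) also gives

$$\mathbb E\int_0^T\|\mathbf u-\boldsymbol\alpha(\nabla v(s,X_s))\|^2ds\le C/N.$$

Let $\mathbf b(s,x)=\nabla_pH(x,\nabla v(s,x))$, which is Lipschitz in $x$ uniformly in $N$. The last estimate shows that the drift of $X$ is $\mathbf b(s,X_s)$ up to an error of size $O(N^{-1/2})$ in $L^2(ds\otimes d\mathbb P;\mathbb H)$.

Given $W^0$, the $x_i^*$ are independent and identically distributed, and so are their controls. Lemma 4.1 and the variance bound for empirical means show that the drift of $X^*=(x_i^*)$ is $\mathbf b(s,X_s^*)$ up to an error of the same size.

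The two processes have the same initial state and the same noise. Gronwall's lemma gives $\mathbb E\sup_s\|X_s-X_s^*\|^2\le C_\mu/N$. Their drifts thus differ by $O(N^{-1/2})$ in $L^2$. Integrating each component in time gives the second claim. $\square$
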